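\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}

\title{Why Are the Labelings with a Given AUC\\ Counted by Partitions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An oracle that reports a classifier's Area Under the ROC Curve (AUC) narrows down the possible labels of the test set. \citet{Whitehill2017} proved that the labelings with $n_0$ negatives, $n_1$ positives and $d$ misclassified pairs correspond to the partitions of $d$ into at most $n_1$ parts, each at most $n_0$. We give a self-contained, one-paragraph proof. Once labelings and partitions are recorded by their block lengths, the two sets are defined by the same two linear equations. The correspondence and the ingredients are classical; what we simplify is the verification, which uses no swaps, diagrams, induction or arithmetic on positions.
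\end{abstract}

\section{Introduction and Related Work}
Machine learning competitions commonly tell participants how well their submissions score on a hidden test set. Each reported score rules out every labeling that would have produced a different one. A natural way to measure this leak is to count the labelings that survive.

{\bf AUC}: When the score is the AUC, the count depends on which positive examples are ranked below which negative ones. Suppose, for instance, that five examples are listed from lowest to highest guess and that the reported AUC is $2/3$. Of the $32$ labelings, only $01001$, $00110$, $10011$ and $01101$ survive. The main theorem of \citet[Theorem 1]{Whitehill2017} describes the survivors in general: for fixed class sizes, they correspond to bounded non-increasing integer tuples with a fixed sum. The proof there develops a calculus of adjacent swaps and rests on three preliminary propositions. We ask how little is needed.

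{\bf Related work}: \citet{Whitehill2016} studied attacks on AUC oracles. The counting theorem is much older in combinatorics, where misclassified pairs are called inversions; see \citet[Chapter 3]{Andrews1976} and, for a recent statement, \citet[Lemma 4.12]{Richomme2025}. The shortest earlier proofs that we know are of three kinds.
\begin{enumerate}
\item[(a)] \emph{Lattice paths.} One draws the labeling as a path, identifies the regions cut off by such paths with Ferrers diagrams, and matches the cells of the diagram with the inversions. \citet[Section 2]{SaganSavage2011} give a concise account.
\item[(b)] \emph{Ranks.} One converts the number of inversions to a rank sum \citep{MannWhitney1947}, subtracts $1,2,\ldots,n_1$ from the sorted ranks, and checks the effect on the inequalities and on the sum. \citet[Section 2.2]{Sills2024} traces the resulting partition identity to MacMahon and Wilcoxon.
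\item[(c)] \emph{Direct counting.} One lets $s_i$ be the number of $0$s after the $i$th $1$, so that the $s_i$ sum to the number of inversions; see \citet[Section 2.2]{Richomme2025} for this identity. One then checks that the $s_i$ are bounded and non-increasing, builds a labeling from the differences $s_i-s_{i+1}$, and checks that the two maps are mutually inverse.
\end{enumerate}
The folklore argument (c) is the closest to ours, and we count inversions in the same way. We also borrow two standard encodings: ``stars and bars'' for binary vectors \citep[Chapter II]{Feller1968} and multiplicity notation for partitions \citep{Andrews1976}.

{\bf Contributions}: (1) We prove the theorem at full strength by parametrizing both sets with the same nonnegative integers. The ordering constraints are built into the parametrization, so the geometry of (a), the shifts of (b) and the checks of (c) all drop out. (2) We recover Whitehill's counting and enumeration algorithms without swaps. The saving over the original proof is large. The saving over (a)--(c), which are already short, is small, and we do not claim a new bijection or a new principle: an argument this elementary may itself be folklore.

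\section{Notation and Assumptions}
We work in the setting of \citet{Whitehill2017}. A labeling is a vector ${\bf y}\in\{0,1\}^n$, which we write as a string. It has $n_1$ entries equal to $1$ and $n_0=n-n_1$ entries equal to $0$. The guesses $\hat{\bf y}\in\mathbb{R}^n$ have no ties, and the examples are numbered so that $\hat{y}_1<\cdots<\hat{y}_n$. The oracle reports the exact AUC as a fraction $c=p/q$ in lowest terms.

\section{AUC Accuracy Metric}
A positive and a negative example form a \emph{misclassified pair} if the positive one receives the lower guess. With our numbering, such a pair is a $1$ together with a $0$ somewhere to its right. The number of these pairs is
\[
h({\bf y},\hat{\bf y})=\bigl|\{(i,j): i<j,\ y_i=1,\ y_j=0\}\bigr|.
\]
When both classes are present, the AUC is the proportion of the $n_0n_1$ positive--negative pairs that are not misclassified:
\begin{equation}
\label{eqn:auc}
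\textrm{AUC}({\bf y},\hat{\bf y})=1-\frac{h({\bf y},\hat{\bf y})}{n_0n_1}.
\end{equation}

\section{Counting the Binary Labelings for which AUC=$c$}
By Eq.~\ref{eqn:auc}, fixing the AUC and the class sizes fixes $h$. We treat fixed class sizes first.

{\bf Intuition}: Hold the $0$s still and regard them as walls. They create $n_0+1$ bins, which we number $0,1,\ldots,n_0$ from the right. A $1$ placed in bin $k$ adds $k$ to $h$, wherever the other $1$s go. Placing a $1$ in bin $k$ is therefore the same as using $k$ as a summand.

\begin{definition}
For an integer $m\geq0$, the \textbf{block} $[a]^m$ consists of $m$ consecutive copies of the entry $a$. It is empty if $m=0$.
\end{definition}

\begin{example}
The labeling $1001101=[1]^1\,0\,[1]^0\,0\,[1]^2\,0\,[1]^1$ and the tuple $(3,1,1,0)=[3]^1\,[2]^0\,[1]^2\,[0]^1$ have the same block lengths. The labeling has $5$ misclassified pairs, and the tuple has sum $5$.
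\end{example}

\begin{theorem}
\label{thm:main}
For all integers $n_0,n_1\geq0$ and $d$, with $n=n_0+n_1$, there is a bijection between
\begin{align*}
\mathcal{Y}_{n_1}^{(d)}&=\Bigl\{{\bf y}\in\{0,1\}^n:\ \textstyle\sum_i y_i=n_1,\ \ h({\bf y},\hat{\bf y})=d\Bigr\}\quad\textrm{and}\\
\mathcal{S}_{n_1}^{(d)}&=\Bigl\{{\bf s}\in\mathbb{Z}^{n_1}:\ n_0\geq s_1\geq\cdots\geq s_{n_1}\geq0,\ \ \textstyle\sum_i s_i=d\Bigr\}.
\end{align*}
\end{theorem}
\begin{proof}
As $m_0,\ldots,m_{n_0}$ range over the nonnegative integers,
\[
{\bf y}=[1]^{m_{n_0}}\,0\,\cdots\,0\,[1]^{m_1}\,0\,[1]^{m_0}
\qquad\textrm{and}\qquad
{\bf s}=[n_0]^{m_{n_0}}\cdots[1]^{m_1}\,[0]^{m_0}
\]
run exactly once through, respectively, the binary vectors with $n_0$ zeros (cut at the zeros) and the non-increasing tuples with entries in $\{0,\ldots,n_0\}$ (group equal entries). Each $1$ in the block $[1]^{m_k}$ of ${\bf y}$ has $k$ zeros to its right, and so contributes $k$ to $h$. Hence ${\bf y}\in\mathcal{Y}_{n_1}^{(d)}$ and ${\bf s}\in\mathcal{S}_{n_1}^{(d)}$ are the same condition, namely
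\[
\sum_k m_k=n_1\qquad\textrm{and}\qquad\sum_k k\,m_k=d.\qedhere
\]
\end{proof}

\subsection{Summing over the class sizes}
Write $v(n_0,n_1,d)$ for the common size of the two sets in Theorem~\ref{thm:main}, and $w(n,c)$ for the number of labelings of length $n$ with AUC $c=p/q$. By Eq.~\ref{eqn:auc}, a labeling containing both classes has AUC $c$ exactly when $h=(q-p)n_0n_1/q$. Since $q-p$ and $q$ are coprime, this value is an integer exactly when $q$ divides $n_0n_1$. Therefore
\[
w(n,c)=\sum_{\substack{n_0,n_1\geq1,\ n_0+n_1=n\\ q\,\mid\,n_0n_1}} v\Bigl(n_0,\,n_1,\,\frac{(q-p)n_0n_1}{q}\Bigr).
\]
For $n=5$ and $c=2/3$, we get $n_1\in\{2,3\}$ and $d=2$. The tuples are $(2,0)$, $(1,1)$, $(2,0,0)$ and $(1,1,0)$, which give, in order, the four labelings in the introduction.

\section{Recursion Relation}
The same coordinates give the algorithms. Let $n_0,n_1\geq1$, and consider a solution of the two equations in the proof of Theorem~\ref{thm:main}. If $m_{n_0}=0$, delete that coordinate; otherwise, lower it by $1$. Each operation is reversible, and we obtain the recurrence of \citet{MannWhitney1947}:
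\begin{equation}
\label{eqn:rec}
v(n_0,n_1,d)=v(n_0-1,n_1,d)+v(n_0,n_1-1,d-n_0).
\end{equation}
Here $v=0$ for $d<0$. If $n_0n_1=0$, then $v=1$ for $d=0$ and $v=0$ otherwise. Expanding the first term repeatedly, and using $v(0,n_1,d)=v(0,n_1-1,d)$, yields the form given by \citet{Whitehill2017}:
\[
v(n_0,n_1,d)=\sum_{k=0}^{\min(d,n_0)}v(k,n_1-1,d-k).
\]

For $d\geq0$, Eq.~\ref{eqn:rec} fills a table of $(n_0+1)(n_1+1)(d+1)$ values with at most one addition each. Its two terms count the labelings that begin with $0$ and with $1$, respectively. To list $\mathcal{Y}_{n_1}^{(d)}$, traverse the recursion depth first, entering only terms with a nonzero value and appending the corresponding symbol. When one class is used up, fill the remaining positions with the other. Every branch entered leads to a labeling and the depth is at most $n$, so once the table is built the listing takes $O(n)$ steps per labeling.

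\section{Summary \& Future Work}
Labelings with fixed class sizes and a fixed AUC are counted by partitions in a rectangle because both are encodings of the nonnegative integer solutions of $\sum_k m_k=n_1$ and $\sum_k k\,m_k=d$. The counting formula, the recursion and the enumeration procedure all follow from this description.

The block lengths depend on the order of the guesses, so different oracle queries generally use different coordinates. We leave open whether the labelings consistent with several queries admit a comparably simple description.

\end{document}
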